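# When never to stop at a red light

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many countries a traffic light shows red and amber together for a fixed time $\tau$ before it turns green. We determine how this warning changes the fastest approach to a red light of random duration, a problem studied without the warning by Balázs, Crane and Tallis. The optimal trajectory can use a new kind of motion: creeping, at exponentially decaying speed, towards a point short of the stop line. Let $V$ be the speed limit and $\alpha<\beta$ the maximum rates of acceleration and braking. A driver who sees the light from far enough away should never stop, whatever the non-increasing density of the waiting time, if and only if $\tau\ge (V/\alpha)(1-\sqrt{1-\alpha/\beta})$. For a Uniform waiting time, any positive warning is enough. For log-concave densities we find the order of all the phases, and show that the braking rate at least doubles when an Euler–Lagrange curve gives way to creeping. We also compute the switching rules for a long approach in the Uniform and Exponential cases.

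**MSC2020 subject classification:** 49K30, 49K45, 49J52.

## 1 Introduction

### 1.1 The problem

Suppose that you are driving at speed $v_0$ when a red light comes into view, a distance $d$ ahead. You can accelerate at any rate up to $\alpha$ and brake at any rate up to $\beta$. You may not reverse, exceed the speed limit $V$, or cross the stop line before the light is green. You want to minimise your expected arrival time at a destination well beyond the light.

This is the setting of Balázs, Crane and Tallis [1]. Their light turns green without notice, at a random time. In their Uniform and Exponential solutions, the car ends up standing at the line whenever the wait can be long. They set aside as easy the opposite extreme, a light with a countdown display.

A British light lies between these extremes. It gives no information until a random time $T$, when amber appears beside the red, and it turns green exactly $\tau$ seconds later. A countdown that shows only its last $\tau$ seconds has the same effect.

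> How should you approach a light that will warn you before it turns green? Should you still stop, and if so, where?

### 1.2 The solution

A car standing at distance
$$a=\alpha\tau^2/2$$
from the line can set off when the amber appears and cross just as the light turns green. We call this point the *mark*. More generally, a car at speed $v$ is perfectly placed if its distance from the line equals the greatest distance $D(v)$ that it can cover in time $\tau$.

To *creep* is to keep moving while remaining perfectly placed. At low speeds $D(v)=a+\tau v$, so a creeping car slows down like $e^{-t/\tau}$ and never reaches the mark. At high speeds, creeping needs more braking than the car has. The driver must therefore weigh slowing down early against overshooting.

We assume that $T$ has a bounded non-increasing density $f$. Apart from a trivial case described in Section 2, the answer is as follows.

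- The optimal trajectory is unique and never reaches the line before the amber. If $T$ is unbounded, the car eventually either creeps for ever, or stands at the mark or between the mark and the line (Theorem 4.3).
- Suppose that the car could initially pull up short of the mark. If
$$\tau\ \ge\ \tau_1:=\frac V\alpha\Bigl(1-\sqrt{1-\alpha/\beta}\Bigr),$$
then **the optimal car never stops, whatever $f$ is** (Theorem 4.4). For every shorter warning there is an Exponential law for which it does stop (Theorem 6.1).
- However short the warning, such a car can stop only if $f$ more than halves within a time $V/\beta$ inside its support (Theorem 4.4). In particular it never stops in the Uniform case, which describes a light with a fixed cycle.
- If $f$ is log-concave, there are at most five phases, in a fixed order (Theorem 4.5). On passing from an Euler–Lagrange curve to creeping, the braking rate at least doubles (Proposition 4.6).

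For example, $V=13.4$ m/s (30 mph), $\alpha=2.5$ m/s² and $\beta=5$ m/s² give $\tau_1\approx1.57$ s. A two-second warning is then enough, and the mark is five metres from the line.

In [1] the optimal profile is the surface of a liquid whose pressure is a function of time and speed. With a warning, the Lagrangian is no longer linear in position, and it has a crease along the creeping curve (Section 2). There is still a pressure, but its reference level depends on the whole future trajectory (Section 3). The key step, Lemma 4.2, determines the sign of that level. Sections 5 and 6 treat the Uniform and Exponential cases.

### 1.3 What the model leaves out

As in [1], the driver reacts instantly, acceleration may jump, and the green lasts long enough for the car to pass. Our driver also trusts the length of the warning exactly. After a few multiples of $\tau$, creeping would in practice look like waiting at the mark. The visible difference between the two endings is whether the car eases towards the mark or halts under full braking.

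### 1.4 The general setting

Throughout,
$$0<\alpha<\beta,\qquad 0<\tau<V/\alpha,\qquad c_0:=d-\frac{v_0^2}{2\beta}>0 .$$
Longer warnings are easy, and are covered by Remark 2.3. The time $T$ has finite mean and distribution function $F$. Its density $f$ is bounded, right-continuous, non-increasing, and positive exactly on $[0,q)$, where $q\le\infty$. These are the residual-time densities of [1].

A *profile* is a Lipschitz function $v:[0,\infty)\to[0,V]$ with $v(0)=v_0$ and $-\beta\le\dot v\le\alpha$. The driver follows it until the amber appears. The distance to the line is $y(t)=d-\int_0^tv$. The profile is *legal* if $\int_0^{q+\tau}v\le d$.

When $q<\infty$, the values after $q$ only certify that the car can cope with a last-moment amber. We always continue an optimal profile after $q$ by braking fully to rest, and statements about its shape refer to $[0,q)$. The car *stops* if $v(t)=0$ for some $0<t<q$. It drives *flat out* if it accelerates at rate $\alpha$ until it reaches $V$ and then keeps that speed.

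The destination is a distance $L\ge V^2/(2\alpha)$ beyond the line. If the car has distance $y'$ and speed $v'$ when the light turns green, the rest of the journey takes time $\bigl(L+y'+(V-v')^2/(2\alpha)\bigr)/V$; compare [1, (4)]. Let $K(y,v)$ be the least value of $y'+(V-v')^2/(2\alpha)$ over motions of duration $\tau$ that start at $(y,v)$ and end with $y'\ge0$. Our task is to minimise, over legal profiles,
$$S(v)=\int_0^qK\bigl(y(t),v(t)\bigr)f(t)\,dt.\tag{1}$$

### 1.5 Related work

The closest work is [1], which treats $\tau=0$. That paper traces the problem to a MathOverflow question of Pálvölgyi, and the Euler–Lagrange curves to an answer by Carneiro. We take from [1] the model, the idea of pressure, and the use of tent-shaped local perturbations. The abrupt switch to full braking in Section 6 is the counterpart of one discovered there.

Waiting behind the line to gain a flying start is a known idea. Treiber and Kesting [4] study it by simulation when the switching time is known in advance. Gaspard and Vladimirsky [2] consider a green light that turns yellow at a random time, after which everything is deterministic. Their objective has the same two-stage form as (1), and they solve the resulting Hamilton–Jacobi–Bellman equations numerically. Dynamic programming algorithms for random switching times are given in [5]. We know of no earlier analysis of the optimal approach to a random red light with a warning.

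## 2 Action integral and the creeping curve

Put $W=V-\alpha\tau$. The least and greatest distances that the car can cover in time $\tau$ are $B(v)=\int_0^\tau(v-\beta s)_+\,ds$ and
$$D(v)=\begin{cases}a+\tau v,&v\le W,\\ V\tau-\dfrac{(V-v)^2}{2\alpha},&v\ge W,\end{cases}\qquad D'(v)=\min\Bigl\{\tau,\frac{V-v}\alpha\Bigr\}.\tag{2}$$
A *state* is a pair $(y,v)$ with $0\le v\le V$ and $y\ge B(v)$. A legal profile passes only through states before time $q$. Define the *gap* $g=y-D(v)$. It divides the states into the far region $\mathcal F=\{g>0\}$, the curve $\Gamma=\{g=0\}$ and the near region $\mathcal N=\{g<0\}$.

Consider the motion that brakes fully until time $\tau-r$, waiting if it comes to rest, and then accelerates fully for time $r$. Its lowest speed $m$, final speed $w$ and length $y$ are
$$m=\bigl(v-\beta(\tau-r)\bigr)_+,\qquad w=m+\alpha r,\qquad y=\frac{v^2-m^2}{2\beta}+\frac{w^2-m^2}{2\alpha}.\tag{3}$$
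We use these formulas for all $r\ge0$, including $r>\tau$. The last expression equals $B(v)$ at $r=0$, and its $r$-derivative lies between $\alpha r$ and $(\alpha+\beta)r$. So (3) defines $r,m,w$ as continuous functions of the state. Set
$$\Phi=y+\frac{(V-v)^2}{2\alpha}-V\tau,\qquad H=\frac{(V-w)_+^2}{2\alpha}.$$

**Lemma 2.1.** *We have $K=\max\{\Phi,H\}$, and $\Phi-H$ has the sign of $g$. The function $H$ is convex and continuous, and where $y>B(v)$,*
$$H_y=-\frac{(V-w)_+}{\alpha r},\qquad H_v=-\frac{v-m}\beta H_y.\tag{4}$$
*If $g\le0$, then $r\le\tau$ and $m\le v$.*

*Proof.* For any $N\ge r$, the length in (3) equals
$$G(v,w)=\int_{-N}^\tau\max\{v-\beta s,\,0,\,w-\alpha(\tau-s)\}\,ds-\int_{-N}^0(v-\beta s)\,ds .$$
This function is convex, with $G_w=r$ and $G_v=(v-m)/\beta$. Hence $w$ is a concave function of the state, with $w_y=1/r$ and $w_v=-(v-m)/(\beta r)$. The claims about $H$ follow.

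Along any motion, $y+(V-v)^2/(2\alpha)$ has derivative at least $-V$, with equality exactly when the car drives flat out. So $K\ge\Phi$, with equality if $g\ge0$. A motion with final speed $v'$ lies above $\max\{v-\beta s,0,v'-\alpha(\tau-s)\}$, so it covers at least $G(v,v')$. Hence $v'\le w$ and $K\ge H$.

Now let $g\le0$. Then $y\le a+\tau v$, so $r\le\tau$ and $m\le v$. If $w\le V$, the motion (3) shows that $K=H$. If $w>V$, the lower bound above with $v'=V$ is itself a motion, of length less than $y$, while flat-out driving has length at least $y$. Both end at speed $V$, so a convex combination gives $K=0=H$. Finally, $\Phi-H$ vanishes on $\Gamma$ and is strictly increasing in $y$. ∎

On $\Gamma$ we have $r=\tau$ if $v\le W$, and $H=0$ otherwise. Thus, on $\Gamma$,
$$K=\frac{(W-v)_+^2}{2\alpha},\qquad H_v=0,\qquad D'\Phi_y+\Phi_v=D'H_y+H_v=-\frac{(W-v)_+}\alpha.\tag{5}$$
Along a trajectory with $g\le0$ and $r>0$, the derivatives of $w$ give
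$$\dot w\le-m/r,\quad\text{with equality under full braking.}\tag{6}$$
Also, $K=0$ forces $v\ge W$ and $y\ge D(W)$, because the car must reach speed $V$ by time $\tau$.

The function $v/D'(v)$ increases strictly from $0$ to $\infty$ on $[0,V)$. Let $\bar v$ be the speed at which it equals $\beta$. From $\dot g=-v-D'(v)\dot v$ we read off three facts.

- **(G1)** The gap strictly decreases when $v>\bar v$, and also during flat-out driving.
- **(G2)** The gap strictly increases under full braking when $0<v<\bar v$.
- **(G3)** At almost every time spent on $\Gamma$, we have $v<\bar v$ and $\dot v=-v/D'(v)$.

For (G3), recall that a Lipschitz function has derivative zero almost everywhere on each level set. The motion in (G3), with $v>0$, is *creeping*.

The *margin* $c=y-v^2/(2\beta)$ is the distance from the line at which the car would halt under full braking. We have $g=c-C(v)$, where $C(v)=D(v)-v^2/(2\beta)$. The function $C$ is strictly concave, has its maximum at $\bar v$, and satisfies $C(0)=a$. Solving a quadratic shows that
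$$C(V)\ge a\iff\tau\ge\tau_1 .$$

Since $\dot\Phi\ge-V$, every legal profile satisfies
$$K\bigl(y(t),v(t)\bigr)\ge\bigl(\Phi(d,v_0)-Vt\bigr)_+ .\tag{7}$$
If equality can be achieved for all $t<q$, the problem is trivial. Every optimal car then drives flat out until the bound vanishes, and afterwards has $K=0$ and so $v\ge W$. It never stops, and the situation can arise only if $q$ is finite and small enough. We exclude it from now on.

**Assumption 2.2.** No legal profile gives equality in (7) for all $t<q$.

**Remark 2.3.** If $\tau\ge V/\alpha$ and the car starts with $g\ge0$, the problem is trivial in the same way, for every $q$. Lemma 2.1 still holds. Drive flat out to $\Gamma$, then creep whenever possible and otherwise brake or stand. From then on $g\le0$ and $c\ge\min\{C(0),C(V)\}\ge V^2/(2\alpha)$. By (3), $w^2\ge2\alpha c\ge V^2$, so $K=0$. Such a warning is as good as a full countdown. Since $C(V)>C(0)$, this car too never stops.

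## 3 Existence of an optimal profile and of its pressure

A *weight* for a legal profile is a measurable $\theta:[0,q)\to[0,1]$ that equals $1$ at almost every time in $\mathcal F$ and $0$ at almost every time in $\mathcal N$. Along the trajectory,
$$(\xi,\eta)=\theta\,\nabla\Phi+(1-\theta)\nabla H$$
is a subgradient of $K$. Given $\mu\ge0$, define on $[0,q+\tau)$
$$M(t)=\mu-\int_t^\infty f\xi,\qquad P=M+f\eta,\qquad p=M-\frac{f\,(V-v)}\alpha .\tag{8}$$
Terms containing $f$ vanish after $q$, and we put $P=0$ after $q+\tau$. We call $P$ the *pressure* and $M$ its *level*. Write $S(v,\theta)$ for (1) with $K$ replaced by $\theta\Phi+(1-\theta)H$.

**Proposition 3.1.** *An optimal profile exists. There is a single $\theta$ such that every optimal profile $v$ has weight $\theta$ and minimises $S(\cdot,\theta)$. For such $v$ we have $y>B(v)$ on $[0,q)$, and $f\xi$ and $f\eta$ are integrable. There is $\mu\ge0$, equal to zero if $\int_0^{q+\tau}v<d$, such that*
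$$\int_0^\infty P\,(\tilde v-v)\,dt\ge0\quad\text{for every profile $\tilde v$ with }\int_0^{q+\tau}\tilde v<\infty.\tag{9}$$
*Conversely, a legal profile is optimal if it satisfies (9) with $\mu=0$, for some weight making $f\xi$ and $f\eta$ integrable.*

*Proof.* The legal profiles form a convex set. It is compact under locally uniform convergence, by the Arzelà–Ascoli theorem and Fatou's lemma. The functional $S$ is continuous by dominated convergence, so it has a minimiser.

Sion's theorem [3] says in particular that $\min\max=\max\min$ for a separately continuous convex–concave function on a product of compact convex sets. Apply it to $S(v,\theta)$, with the weak* topology on the functions $\theta$. It gives $\theta$ with $\min_vS(v,\theta)=\min S$. For optimal $v$ we then have $S(v)\ge S(v,\theta)\ge S(v)$. This proves the second assertion.

By monotone convergence of convex difference quotients, the directional derivative of $\theta\Phi+(1-\theta)H$ from $v$ towards any legal $\tilde v$ is $f$-integrable, with non-negative integral. First take $\tilde v$ to be immediate full braking, for which $\tilde y-B(\tilde v)\ge c_0$.

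A state with $y=B(v)$ lies in $\mathcal N$ and has $w<V$. Moving it a fraction $\varepsilon$ towards $(\tilde y,\tilde v)$ makes $y-B(v)\ge\varepsilon c_0$. This increases $r$, and hence $w$, by at least a multiple of $\sqrt\varepsilon$, so the directional derivative is $-\infty$. Such times therefore form a null set. As $y-B(v)$ is non-increasing, there are none before $q$.

Now apply the subgradient inequality with the state $(\tilde y-c_0,\tilde v)$. It bounds $-c_0\xi$ above by a constant minus the directional derivative. Since $\xi\le1$ and $|\eta|\le V/\alpha+\tau|\xi|$, both $f\xi$ and $f\eta$ are integrable.

For any legal $\tilde v$, Fubini's theorem rewrites the integral of the directional derivative as the left side of (9) with $\mu=0$. So $v$ minimises a linear functional on a convex set, subject to the one linear constraint $\int_0^{q+\tau}\tilde v\le d$. Full braking satisfies this constraint strictly, so a Lagrange multiplier $\mu$ exists. The converse follows from the subgradient inequality and the same use of Fubini's theorem. ∎

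If $g\ge0$ on a final interval of $[0,q)$, then $\mu=0$. Indeed $y\ge a$ if $q=\infty$, and otherwise $y(q+\tau)=y(q)-B(v(q))>0$.

**Lemma 3.2.** *Condition (9) holds if $v$ starts with a flat-out phase on which $P\le0$, and continues with finitely many phases of the following kinds:*

- *phases with $P=0$;*
- *standing, with $P\ge0$;*
- *full braking on $[t_1,t_2]$, where $\psi(t)=\int_t^{t_2}P$ is non-negative and $\psi(t_1)=0$.*

*Proof.* On the first phase $\tilde v\le v$, and while standing $\tilde v\ge v$. On a braking phase, integration by parts gives $\int P(\tilde v-v)=\int\psi\,(\dot{\tilde v}+\beta)\ge0$. ∎

## 4 Finding the optimal trajectory

Fix an optimal profile and its pressure. Pointwise statements about $P$, $\xi$ and $\eta$ are understood almost everywhere.

### 4.1 What the pressure tells us

By Lemma 2.1 we always have $P\ge p$ and $\xi\le1$. In $\mathcal N$ we have $\dot M\le0$ and $P\ge M$. In $\mathcal F$ we have $\dot M=f$ and $P=p$, so $\alpha P$ is the pressure of [1]. Its zero curves there,
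$$v=V-\alpha\,\frac{F+\text{constant}}f,$$
are the *Euler–Lagrange curves*, abbreviated EL.

Call a time *$\alpha$-free* if it has no neighbourhood in $[0,\infty)$ on which the car accelerates fully. Define *$\beta$-free* in the same way with full braking.

**Lemma 4.1.** *Let $s<t$.*

- **(R)** *If $s$ is $\alpha$-free and $t$ is $\beta$-free, then $\int_s^tP\,\mathbf 1_{v<V}\ge0$.*
- **(L)** *If $s$ is $\beta$-free and $t$ is $\alpha$-free, then $\int_s^tP\,\mathbf 1_{v>0}\le0$.*

*Proof.* For (R) we raise the profile. Choose a bounded probability density $\rho_1$ within $\delta$ of $s$, on a set where $\dot v$ is bounded away from $\alpha$. Choose $\rho_2$ likewise near $t$, where $\dot v$ is bounded away from $-\beta$. Let $\phi(u)=\int_0^u(\rho_1-\rho_2)$. For small $\varepsilon$, the function $\min\{V,v+\varepsilon\phi\}$ is a profile. Insert it in (9), divide by $\varepsilon$, and let $\varepsilon\to0$ and then $\delta\to0$. For (L), exchange the roles of the two bounds and lower the profile to $(v-\varepsilon\phi)_+$. ∎

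We use three consequences.

- **(P1)** On an open interval where $P<0$ and $v<V$, the car accelerates fully and then brakes fully. Where $P>0$ and $v>0$, it brakes fully and then accelerates fully. Either part may be empty.
- **(P2)** At almost every time that is both $\alpha$-free and $\beta$-free, $P\ge0$ if $v<V$, and $P\le0$ if $v>0$.
- **(P3)** At almost every time on $\Gamma$ we have $P\ge0$, with equality if $v>0$, and
$$D'(v)\dot M=M-P-f\,(W-v)_+/\alpha.\tag{10}$$

In the first case of (P1), no $\alpha$-free time can precede a $\beta$-free time, and the second case is symmetric. These shapes are the tents of [1]. Statement (P2) follows by Lebesgue differentiation. Statement (P3) follows from (G3), (P2) and (5).

**Lemma 4.2.**

1. *If $t<q$ and $g(t)\le0$, then $M(t)>0$.*
2. *The car is not in $\mathcal F$ throughout any interval $(s,q)$.*

*Proof.* Suppose that part 1 fails, and let $t_0$ be the first time at which $g\le0$ and $M\le0$. We shall contradict Assumption 2.2.

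*Step 1: both inequalities persist until $q$.* By continuity it suffices to show that if they hold at $s<q$, then they hold on some $[s,s+\delta]$. If $g(s)<0$ or $v(s)>\bar v$, the car is in $\mathcal N$ just after $s$, and there $\dot M\le0$. Otherwise choose $\delta$ so that $p<0$ and $v<V$ on $[s,s+\delta]\subset[0,q)$.

Suppose that an excursion into $\mathcal F$ begins at some $t_1\in[s,s+\delta)$. By (G1) and (P1), we have $v(t_1)\le\bar v$ and the car brakes fully from $t_1$. By (G2) and (P1), the excursion lasts until at least $s+\delta$. So there is at most one such excursion. If there is none, put $t_1=s+\delta$.

On $[s,t_1]$ we have $g\le0$, and (P3) bounds $\dot M$ above by a constant times $M_+$. Gronwall's inequality gives $M\le0$ there.

It remains to rule out the excursion. Let $t_2$ be the end of the full braking that starts at $t_1$. On $(t_1,t_2)$ the car is in $\mathcal F$ and $v<\bar v$, so
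$$t_2-t\le v(t)/\beta<\min\{\tau,(V-v(t))/\alpha\}.$$
In particular $t_2<q+\tau$. Integrating (8) gives
$$\int_{t_1}^{t_2}P=(t_2-t_1)M(t_1)+\int_{t_1}^{t_2}f(t)\Bigl(t_2-t-\frac{V-v(t)}\alpha\Bigr)dt<0,$$
which contradicts (R).

*Step 2: $K=P=0$ after $t_0$.* By Step 1 and (P3), $M$ is non-positive and non-increasing on $[t_0,q)$. Its limit is $\mu\ge0$, so $\mu=0$ and $M=\xi=0$ there. In $\mathcal N$, equation (4) then gives $H=\eta=0$. On $\Gamma$, equation (10) gives $P=0$ and $v\ge W$. In both cases $K=P=0$.

*Step 3: the car drives flat out before $t_0$.* Suppose that $\xi(t)<0$ at some $t<t_0$. Then $g(t)\le0$ and $w(t)<V$, whereas $w(t_0)\ge V$. By (6), the car must in the meantime pass through a point of $\Gamma$ with $w<V$. There $v<W$ and so $y<D(W)$, which is incompatible with $K=0$ later.

Thus $\xi\ge0$ and $M\le0$ before $t_0$. By the choice of $t_0$, the car is in $\mathcal F$ on $[0,t_0)$, and so $P\le M<0$ there. Apply (R) with any $\beta$-free time after $t_0$. It shows that $v=V$ between any $\alpha$-free time $s<t_0$ and $t_0$. So the car drives flat out until $t_0$, and equality holds in (7) throughout. This proves part 1.

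For part 2, suppose otherwise and take $s$ minimal. Then $\mu=0$ and $M=F-1<0$ on $[s,q)$. Part 1 forces $s=0$. So $P<0$ on $[0,q)$ and $P=0$ afterwards. As in Step 3 the car drives flat out throughout, contrary to Assumption 2.2. ∎

### 4.2 The phases of the optimal trajectory

**Theorem 4.3.** *The optimal profile is unique, and $y>0$ on $[0,q)$. It begins with a flat-out phase, which may be empty. After that, the speed strictly decreases for as long as it is positive. At almost every moment of this decrease the car is braking fully, creeping, or following an EL curve in $\mathcal F$ with braking rate at least $\alpha$.*

*A moving car can come to rest only by braking fully through $\mathcal N$, and it then stays at a distance in $(0,a]$ from the line. If $q=\infty$, then after a finite time the car either stands in this way or creeps for ever.*

*Proof.* *The near region.* In $\mathcal N$ we have $P\ge M>0$. If the car accelerated fully there, it would remain in $\mathcal N$ until the acceleration ended, contradicting (L). So by (P1), in $\mathcal N$ the car brakes fully or stands still.

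*No second acceleration.* Let $(t_1,t_2)$ be a maximal interval of full acceleration with $t_1>0$. It avoids $\mathcal N$, so by (G1) it lies in $\mathcal F$. There $P=p$ is strictly increasing. By (R), $\int_{t_1}^tP\ge0$ for every $t$ in the interval, so $P>0$ on it. This contradicts (L). Hence all times after the initial acceleration are $\alpha$-free.

Consider such a time with $0<v<V$. If it is not $\beta$-free, the car is braking fully. At almost every other such time $P=0$, by (P2). Then either the car is creeping, or it is in $\mathcal F$ with $v=V-\alpha M/f$. In the last case $M>0$, and for $t'>t$ in the same excursion, monotonicity of $f$ gives
$$M(t')/f(t')\ge M(t)/f(t)+(t'-t).$$
So $\dot v\le-\alpha$ at almost all these times.

*The ending.* Suppose that $v<\alpha D'(v)$ at some time after the initial acceleration. This inequality then persists. In $\mathcal F$ it implies $\dot g\ge0$, so a visit to $\mathcal F$ would never end. By Lemma 4.2, $g\le0$ from this time on.

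By (G2), $g$ is now non-decreasing, so a car on $\Gamma$ stays there. If it is on $\Gamma$ with positive speed, then $\dot v=-v/D'(v)$ and the speed never vanishes. Otherwise it brakes in $\mathcal N$, and any halt has $0=B(0)<y\le D(0)=a$. When $q=\infty$, the speed is integrable and eventually monotone, so it tends to zero and this stage is reached.

*Uniqueness.* Two optimal profiles $v^1,v^2$ both minimise $S(\cdot,\theta)$. Since $\Phi$ is strictly convex in the speed, $v^1=v^2$ almost everywhere on $\{\theta>0\}$. On $\{\theta=0\}$, each has $g\le0$ and $P\ge M>0$. By the first paragraph and (P3), each car is then braking fully or standing. So $|v^1-v^2|$ has non-positive derivative almost everywhere, and it vanishes at time $0$. ∎

### 4.3 When to stop?

A creeping car has margin greater than $a$, and the margin never increases. So the hypothesis $c_0>a$ below is necessary when $q=\infty$.

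**Theorem 4.4.** *Let $c_0>a$. The optimal car never stops if either*

1. *$\tau\ge\tau_1$, or*
2. *$f(s)\le2f(t)$ whenever $0\le s\le t<q$ and $t-s\le V/\beta$.*

*Proof.* By Theorem 4.3 and Lemma 4.2, the car is moving just after time $0$. Suppose that it first stops at $t_2<q$. Let $[t_1,t_2]$ be the final maximal interval of full braking, and $c\le a$ its margin. Since $c_0>a$, we have $t_1>0$, so $t_1$ is $\beta$-free. By (L), the pressure cannot be positive throughout $(t_1,t_2)$.

Hence this interval does not lie wholly in $\mathcal N$. Since $g=c-C(v)$, the car passes from $\mathcal F$ into $\mathcal N$ at a single time $t_N\in(t_1,t_2)$, with speed $v_N\in(0,V)$. Then $C(v_N)=c\le C(0)$, and strict concavity gives $C(V)<a$. This means $\tau<\tau_1$, which settles the first case.

For the second case we estimate the level at $t_N$. Write $K(t)$ for the value of $K$ along the trajectory, and put $\Delta=K(t_2)-K(t_N)$. Since $K\ge\Phi$, with equality at $t_N$, and $\beta>\alpha$,
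$$\Delta\ge-\frac{v_N^2}{2\beta}+\frac{V^2-(V-v_N)^2}{2\alpha}\ge\frac{v_N(V-v_N)}\alpha>0 .$$
On $(t_N,t_2)$, equations (3), (4) and (6) give
$$w^2=2\alpha c+(1+\alpha/\beta)\,m^2,\qquad \dot K=m\,|\xi| .$$
Regard $m^2$ and $K(t_2)-K$ as functions of $w$, between $\sqrt{2\alpha c}$ and $\min\{w(t_N),V\}$. The first is convex and the second is concave. Both vanish at the lower end. At the upper end the first is at most $v_N^2$ and the second equals $\Delta$. Comparing each with its chord gives $m^2\le v_N^2\,(K(t_2)-K)/\Delta$. Therefore
$$\int_{t_N}^{t_2}|\xi|\,dt\ \ge\ \frac{\sqrt\Delta}{v_N}\int_{t_N}^{t_2}\frac{\dot K\,dt}{\sqrt{K(t_2)-K}}\ =\ \frac{2\Delta}{v_N}\ \ge\ \frac{2(V-v_N)}\alpha .$$
As $M(t_2)>0$, it follows that $M(t_N)>2f(t_2)(V-v_N)/\alpha$. For $t_1<t<t_N$ we have $\int_t^{t_N}f\le f(t)(v(t)-v_N)/\beta$, and so
$$P(t)\ge M(t_N)-f(t)\Bigl(\frac{v(t)-v_N}\beta+\frac{V-v(t)}\alpha\Bigr)>\bigl(2f(t_2)-f(t)\bigr)\frac{V-v_N}\alpha .$$
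Since $t_2-t\le V/\beta$, condition 2 makes $P$ positive here, as it already is in $\mathcal N$. This is a contradiction. ∎

### 4.4 The order of the phases

Now suppose that $f$ is also log-concave. Let $h=-f'/f$, using right derivatives, and put $b=\alpha+h\,(V-v)$. This is the braking rate of the EL curve through the current point. It is non-decreasing along the trajectory after the initial acceleration. Differentiating (8),
$$\alpha\dot p\le f\,(b+\dot v),\quad\text{with equality in }\mathcal F.\tag{11}$$

**Theorem 4.5.** *For log-concave $f$, the phases of the optimal trajectory occur in one of the orders*
$$\alpha\leadsto V\leadsto EL\leadsto\beta\leadsto(\text{creep or }0),\qquad\beta\leadsto EL\leadsto\beta\leadsto(\text{creep or }0),$$
*where any phase may be absent.*

*Proof.* Let $[t_1,t_2]$ be a maximal interval of full braking with $0<t_1<q$. We claim that the car is in $\mathcal N$ just before $\min\{t_2,q\}$. If not, it is in $\mathcal F$ then, because $c-C(v)$ has at most two zeros. Lemma 4.2 and Theorem 4.3 give $t_2<q$ and $v(t_2)>0$.

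By (R), $\int_t^{t_2}p\ge0$ for $t$ near $t_2$. If $p(t_2)>0$, braking would continue, by (P1). So $p(t_2)=0$, and (11) forces $b\le\beta$ on $(t_1,t_2)$. In fact $b<\beta$ there, since $b$ increases strictly wherever it exceeds $\alpha$. By (11) again, $P\ge p>0$ on $(t_1,t_2)$. This contradicts (L) and proves the claim.

The car can enter $\mathcal N$ only at a speed above $\bar v$, and can leave only at a speed below $\bar v$. So it visits $\mathcal N$ at most once. By the claim, there is at most one braking phase that does not start at time $0$.

Suppose that an excursion into $\mathcal F$ starts from $\Gamma$ after the initial flat-out or braking phase. Its speeds are at most $\bar v$. By (G2) and the claim, it contains no interval of full braking, so it follows an EL curve. There $\dot g=D'(v)\bigl(b-v/D'(v)\bigr)$, and the bracket increases with time. The excursion would never end, contrary to Lemma 4.2.

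After the initial phase, the car therefore follows an EL curve until it either starts the remaining braking phase or reaches $\Gamma$. It never returns to $\mathcal F$, and once it creeps it cannot enter $\mathcal N$. ∎

**Proposition 4.6.** *Let $f$ be log-concave. If the optimal car passes directly from an EL curve to creeping at time $t_*$ and speed $v_*$, then*
$$\frac{f(t_*)\,v_*(V-v_*)}\alpha=\int_{t_*}^qf\dot K\,dt,\tag{12}$$
*and its braking rate jumps by a factor of at least $2+h(t_*)D'(v_*)$.*

*Conversely, suppose that a profile drives flat out and then follows an EL curve, both within $\mathcal F$, and creeps on $[t_*,q)$. If (12) holds, it is optimal.*

*Proof.* While the car creeps, (5) shows that (10) with $P=0$ is equivalent to $\frac d{dt}(Mv)=-f\dot K$. As $\mu=0$, we get $Mv=\int_t^qf\dot K$. So (12) says that $p(t_*)=0$, which holds at the end of an EL phase.

Put $\sigma=D'(v_*)$ and $h_*=h(t_*)$. Then $v(t_*+s)\ge v_*e^{-s/\sigma}$, and by (5),
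$$K(t_*+s)-K(t_*)\le\frac{(V-\alpha\sigma-v_*e^{-s/\sigma})^2-(V-\alpha\sigma-v_*)^2}{2\alpha}.$$
This is an equality if $v_*\le W$; otherwise use $V-\alpha\sigma=v_*$. In (12), first bound $f(t_*+s)$ by $f(t_*)e^{-h_*s}$, then integrate by parts and apply the last display. The result is
$$V-v_*\le\frac{V-\alpha\sigma}{1+h_*\sigma}-\frac{v_*}{2+h_*\sigma}.$$
This rearranges to $v_*/\sigma\ge(2+h_*\sigma)\,b(t_*)$, which is the asserted jump.

For the converse, define $M$ by $Mv=\int_t^qf\dot K$ on the creeping phase, and by $\dot M=f$ before it. By (5), $M\to0$ as $t\to q$. On the creeping phase, direct differentiation gives
$$\alpha\,\frac d{dt}(pv)=fv\Bigl(b-\frac v{D'(v)}\Bigr).\tag{13}$$
The bracket increases with time, so $pv$ can only fall and then rise. It is zero at $t_*$ and has a non-positive limit at $q$, so $p\le0$. Thus $\theta=\alpha M/(f(V-v))$ lies in $[0,1]$. With this weight, $P=0$ and $\dot M=f\xi$.

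On the EL phase $p=0$. On the flat-out phase $p$ increases to zero. Lemma 3.2 now applies. ∎

## 5 The Uniform case

Here $f=1/q$, so EL motion is braking at rate $\alpha$. Put
$$d_0=V^2/\alpha+V\tau .$$
Accelerating to $V$ uses at most $V^2/(2\alpha)$ of road, and so does slowing from $V$ at a rate of at least $\alpha$. Also $D\le V\tau$. Hence, when $d\ge d_0$, each trajectory constructed below can be fitted to $d$ by choosing the time spent at speed $V$.

**Theorem 5.1.** *Let $T$ be Uniform on $[0,q]$ and let $c_0>a$. The optimal car never stops, however short the warning.*

*If also $\beta>2\alpha$, $V>3\alpha\tau$ and $d\ge d_0$, then for all large $q$ its trajectory is $\alpha\leadsto V\leadsto EL\leadsto\text{creep}$. Creeping begins at a time $t_*$ and speed $v_*$ satisfying*
$$v_*=\frac{2(\alpha\tau+\varepsilon W)}{1+\varepsilon^2},\qquad\varepsilon=e^{-(q-t_*)/\tau},$$
*and $v_*\to2\alpha\tau$ as $q\to\infty$.*

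*Proof.* The first statement follows from Theorem 4.4. For $v_*\le W$, equation (12) reads
$$2v_*(V-v_*)=(W-\varepsilon v_*)^2-(W-v_*)^2,$$
which gives the formula. For small $\varepsilon$, this $v_*$ lies between $\alpha\tau$ and $\min\{W,\beta\tau\}$. So creeping is feasible, and the gap decreases along the preceding EL line, which therefore lies in $\mathcal F$.

Fitting the trajectory to $d$ determines $t_*$ as a bounded continuous function of $\varepsilon$. Hence $q=t_*+\tau\log(1/\varepsilon)$ takes every large value, and Proposition 4.6 applies. ∎

In the limit, the EL phase lies on the parabola $y=a+v^2/(2\alpha)$. The advice is to brake at rate $\alpha$ as though you meant to halt at the mark. When your speed falls to $2\alpha\tau$, double the braking, and then release it exponentially.

## 6 The Exponential case

Let $f(t)=\lambda e^{-\lambda t}$ and $A=V+\alpha/\lambda$. The EL braking rate is $b(v)=\lambda(A-v)$.

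### 6.1 When to start creeping?

Consider creeping from a speed $v\in(0,V)$ at time $0$, ignoring the braking bound for the moment. Define
$$Q(v)=\int_0^\infty e^{-\lambda t}\dot K\,dt,\qquad\pi(v)=Q(v)-\frac{v(V-v)}\alpha .$$
Equation (12) becomes $\pi(v_*)=0$.

By (13), the derivative of $e^{-\lambda t}\pi(v(t))$ has the sign of $b(v)-v/D'(v)$. This sign changes once, from negative to positive, as the speed falls. Also $e^{-\lambda t}\pi(v(t))\to0$, and $\pi>0$ near $V$. It follows that $\pi$ has exactly one zero $v_*$ in $(0,V)$, that $\pi<0$ below it, and that
$$b(v_*)<\beta_*:=v_*/D'(v_*).$$

For $v\le W$, integration gives
$$Q(v)=\frac v\alpha\Bigl(\frac W{1+\lambda\tau}-\frac v{2+\lambda\tau}\Bigr).$$
So if $(1+\lambda\tau)^3\le1+\lambda V/\alpha$, then
$$v_*=A\Bigl(1-\frac1{(1+\lambda\tau)^2}\Bigr)\le W,\qquad\beta_*=(2+\lambda\tau)\,b(v_*).$$
The bound in Proposition 4.6 is attained here. Otherwise $v_*>W$, and $Q(v)$ is $Q(W)$ discounted over the time taken to creep from $v$ to $W$. Then $v_*$ is the root in $(W,V)$ of
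$$v(V-v)=\frac{W^2}{(1+\lambda\tau)(2+\lambda\tau)}\Bigl(\frac Wv\Bigr)^{\lambda V/\alpha}e^{\lambda(v-W)/\alpha}.$$

### 6.2 What if the brakes are too weak?

Creeping from $v_*$ is feasible only if $\beta\ge\beta_*$. To cover the other case, consider a phase of full braking with margin $c\in(0,C(\bar v)]$. If $c\le a$, it ends at speed $v_2=0$. If $c>a$, it ends on $\Gamma$, at the speed $v_2\le\bar v$ with $C(v_2)=c$. We prescribe the value $n$ of $M/f$ at its end as follows:
$$n=\frac1\lambda\Bigl(\frac V{\sqrt{2\alpha c}}-1\Bigr)\ \text{ if }c<a,\qquad n\in\Bigl[n_0,\frac W{\alpha\lambda\tau}\Bigr]\ \text{ if }c=a,\qquad n=\frac{Q(v_2)}{v_2}\ \text{ if }c>a,$$
where $n_0=W/(\alpha(1+\lambda\tau))$. These pairs $(c,n)$ form a continuous arc. Define
$$\Psi_{c,n}(v)=n(v-v_2)e^{\lambda v_2/\beta}+\int_{v_2}^ve^{\lambda u/\beta}\Bigl(K_v-\frac{v-u}\beta K_y\Bigr)du,\qquad Z(c,n)=\min_{\bar v\le v\le V}\Psi_{c,n}(v).$$
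The derivatives of $K$ are evaluated at $(c+u^2/(2\beta),u)$ and are given by Lemma 2.1.

**Theorem 6.1.** *Let $T$ be Exponential with rate $\lambda$, and let $d\ge d_0$.*

1. *If $\beta\ge\beta_*$, the optimal trajectory is $\alpha\leadsto V\leadsto EL\leadsto\text{creep}$, and creeping begins at speed $v_*$.*
2. *If $\beta<\beta_*$, then $Z$ has a zero $(c,n)$ on the arc. Let $v_1$ attain the minimum there. The optimal car drives flat out, follows an EL curve from $V$ down to $v_1$, and brakes fully with margin $c$. It then creeps if $c>a$ and stands if $c\le a$.*
3. *In either case the car stops if and only if $Z(a,n_0)\le0$. If $\tau<\tau_1$, this holds for all large $\lambda$. Hence the threshold $\tau_1$ in Theorem 4.4 is sharp.*

*Proof.* In part 1, the EL curve has $b<\beta$ and $b<v/D'(v)$ at speeds above $v_*$. It is therefore feasible and lies in $\mathcal F$, and Proposition 4.6 applies.

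Next we show that a zero of $Z$ with $c<C(\bar v)$ gives an optimal trajectory as in part 2, provided that $c\le a$ or $\beta<\beta_*$. We check Lemma 3.2 with $\mu=0$, working backwards in time.

*The last phase.* If $c<a$, take $\theta=0$. Then (4) gives $M=nf$ and $P>0$. If $c=a$, choose the constant weight for which $\xi=-\lambda n$. This is possible because $0\le\lambda n\le W/(\alpha\tau)$. Then $M=nf$, and by (5),
$$P=f\bigl((1+\lambda\tau)n-W/\alpha\bigr)\ge0.$$
If $c>a$, then $v_2<\bar v<v_*$, so $\pi<0$ while the car creeps. The weight used in Proposition 4.6 therefore lies in $[0,1]$. It gives $P=0$ and the prescribed value of $n$.

*The braking phase.* Here $f$ is proportional to $e^{\lambda v/\beta}$. By (8), $\psi(t)$ is a positive constant times $\Psi_{c,n}(v(t))$. On the part of the braking curve in $\mathcal N$, which extends from $v_2$ to beyond $\bar v$, we have $P>0$ and so $\Psi'>0$. Hence $\Psi\ge0$ on all of $[v_2,V]$, and its zero $v_1$ corresponds to a state in $\mathcal F$.

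*The earlier phases.* These lie in $\mathcal F$, by (G1). If $v_1<V$, then $\Psi'(v_1)=0$ and $\Psi''(v_1)\ge0$. The first relation says that $p=0$, and by (11) the second says that $b(v_1)\le\beta$. So the preceding EL phase is feasible and has $P=0$. If $v_1=V$, that phase is empty, and $\Psi'(V)\le0$ gives $p\le0$ at the start of braking. In both cases $p$ increases along the flat-out phase, so $P\le0$ there. This completes the verification.

The function $Z$ is continuous along the arc, by dominated convergence. As $c\to0$ we have $n\to\infty$, while $K_v\ge-V/\alpha$ and $K_y\le1$; so $Z\to\infty$. At the other end $c=C(\bar v)$, we have $\Psi(\bar v)=0$, and $\Psi'(\bar v+)$ has the sign of $\pi(\bar v)$. If $\beta<\beta_*$, then $\bar v<v_*$, so $Z<0$ there. This proves part 2.

If $Z(a,n_0)\le0$, there is a zero with $c\le a$, and by uniqueness the car stops. If $Z(a,n_0)>0$, then either part 1 applies or there is a zero with $c>a$, and the car creeps.

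Finally, let $\tau<\tau_1$, so that $C(V)<a$. For $c=a$ and $u$ near $V$, the braking curve is then in $\mathcal F$. There the bracket in the integral defining $\Psi_{a,n_0}(V)$ equals $-(V-u)(1/\alpha+1/\beta)$. The bracket is bounded and independent of $\lambda$, and $n_0\le W/\alpha$. The factor $e^{\lambda u/\beta}$ therefore makes $\Psi_{a,n_0}(V)$ negative for large $\lambda$. ∎

If we formally put $\tau=c=0$, take $K=\Phi$ and leave $n$ free, the equations $\Psi=\Psi'=0$ reduce to the equation for the critical velocity in [1, Theorem 6.1].

## 7 Discussion

A warning makes the last few metres of road worth keeping, because they can be turned into speed before the light changes. The optimal driver never gives them all up. Often she spends the road before the mark so slowly that she never comes to rest.

The length of the warning has two thresholds. From $\tau_1$ onwards, no non-increasing density justifies stopping, provided the light is seen in time. From $V/\alpha$ onwards, the warning is as useful as a complete countdown. Below $\tau_1$ a stop can be optimal, but only if the density falls so quickly during braking that the chance of an early amber outweighs the lost run-up.

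We have not tried to find the best constant in place of $2$ in Theorem 4.4. The general results of Section 4 cover short approaches too, but we computed the switching rules only for long ones. It would be interesting to know whether creeping survives when the length of the warning is itself random, or when the driver also pays for fuel.
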